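\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vp}{v_{\rm p}}\newcommand{\vd}{v_{\rm d}}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries Waiting Times and a Short Proof of the\\ Critical-Window Law for Verification Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A burst of random checks can rescue a self-reinforcing population from a wrong consensus. Gupta proved that the number of checks needed for a given recovery probability is $N\log(x_0/b)$ plus an explicit multiple of $\sqrt N$, up to a smaller error. We give a short proof of this law. The risk of wrong consensus is written exactly as an average of tail probabilities for sums of independent geometric variables. The classical central limit theorem and one use of dominated convergence then finish the argument, with no fluid limit, martingale estimate, or locally uniform approximation of absorption probabilities. The response function needs one derivative at one point, in place of three continuous derivatives everywhere. As a separate refinement, we show that under the original hypotheses the error in the budget formula is $O(1)$.
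\end{abstract}

\section{Introduction}
A population whose members copy one another can lock in a mistake. Outside checks remove errors, but some checks land on members that are already correct, and the errors that survive may spread again once checking ends. A budget for reliable recovery must allow for both effects.

Gupta~\citep{gupta2026} quantified them for a register of $N$ binary slots. Suppose that a fraction $x_0$ starts wrong and that the unchecked dynamics have an unstable equilibrium $b<x_0$. The least number of checks that brings the probability of wrong consensus down to $\delta$ is
\begin{equation}
 K_\delta=N\log(x_0/b)+\frac{\sqrt{N(\vp+\vd)}}{b}\,\Phi^{-1}(1-\delta)+o(\sqrt N).
 \label{eq:headline}
\end{equation}
Here $\Phi$ is the standard normal distribution function, and the variances $\vp$ and $\vd$ correspond to the two effects.

The original proof fixes the number of checks and studies how many wrong slots remain. Successive checks have dependent outcomes, so that proof uses a fluid limit and a martingale central limit theorem. It then evaluates an absorption probability at the resulting random state, which calls for a locally uniform approximation and a tightness argument.

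We fix the number of wrong slots and study how many checks it takes to get there. This waiting time has independent summands, and the risk is an exact average of its tail probabilities with deterministic weights. Pointwise limits are therefore enough. The complete argument consists of Proposition~\ref{prop:exact} and the proof of Theorem~\ref{thm:window}. The appendix concerns only the improved remainder.

\section{Related work and scope of the contribution}
The model, the theorem, and its constants are due to Gupta~\citep[Theorem~4 and Appendix~A]{gupta2026}, whose proof is the only earlier one known to us. We share its elementary parts: the scale function, the quadratic approximation of the logarithmic scale weights, the addition of two normal variances, and the monotone inversion. All are derived below, and no result of that paper is assumed.

The nearest antecedent in method is the coupon collector's problem. Its waiting time is a sum of independent geometric variables, and Baum and Billingsley~\citep{baum1965} found the limit laws, including the normal one. P\'osfai~\citep{posfai2010} studies the rates of convergence. Exchanging an occupancy count for a waiting time is a standard device in that literature; see R\'enyi~\citep{renyi1962} on the empty-cell theorem of Weiss~\citep{weiss1958}. We borrow this device. Reading an absorption probability as a distribution function is also classical, as an instance of Siegmund duality~\citep{siegmund1976}, and Gupta's boundary-layer calculation uses the same reading.

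For consensus without checks, Becker and Panagiotou~\citep{becker2026} obtain a normal law for the winning probability in synchronous protocols. Mossel~\citep{mossel2026} uses the asynchronous scale weights, including their quadratic peak, to estimate consensus times. Our estimate of these weights is a form of Laplace's method. What we add is the waiting-time formula for the risk, the shorter proof that it permits, and the bounded remainder.

\section{The pulse model}
The state $i\in\{0,\ldots,N\}$ counts wrong slots. An \emph{ordinary update} overwrites a uniformly chosen slot with a value that is independently wrong with probability $g(i/N)$. The count rises or falls by one with respective probabilities
\[
 A_i=(1-i/N)\,g(i/N),\qquad D_i=(i/N)\,[1-g(i/N)],
\]
and otherwise stays fixed. Throughout, $g(0)=0$, $g(1)=1$, and $0<g<1$ on $(0,1)$. Thus $0$ and $N$ are absorbing, and $A_i,D_i>0$ for $0<i<N$.

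A \emph{check} makes a uniformly chosen slot correct, so it lowers the count with probability $i/N$. Targets are chosen independently. Starting from $i_0$, we perform a pulse of $K$ checks and then ordinary updates forever. The \emph{risk} $R_N(K;i_0)$ is the probability of ending at $N$. For $0<\delta<1$, the \emph{budget} is $K_\delta=\min\{K\ge0:R_N(K;i_0)\le\delta\}$.

\section{Exact finite-population risk from waiting times}
Let the checks continue indefinitely, let $I_k$ be the count after $k$ of them, and put $T_j=\min\{k:I_k\le j\}$. The count passes through every level on its way down. Hence
\begin{equation}
 T_j=G_{j+1}+\cdots+G_{i_0},
 \label{eq:geometric}
\end{equation}
where the holding times $G_r$ are independent and geometric on $\{1,2,\ldots\}$ with success probabilities $r/N$. The sum is zero for $j\ge i_0$.

\begin{proposition}[Risk as an average of waiting-time tails]
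\label{prop:exact}
Let $w_0,\ldots,w_{N-1}$ be positive numbers with $w_j/w_{j-1}=D_j/A_j$ for $0<j<N$. Then
\begin{equation}
 R_N(K;i_0)=\frac{\sum_{j=0}^{N-1}w_j\,\Prob(T_j>K)}{\sum_{j=0}^{N-1}w_j}.
 \label{eq:mixture}
\end{equation}
In particular, the risk is nonincreasing in $K$ and tends to zero as $K\to\infty$.
\end{proposition}

\begin{proof}
Let $h(i)$ be the probability that ordinary updates started at $i$ end at $N$, and put $\Delta_j=h(j+1)-h(j)$. Conditioning on one update gives $A_j\Delta_j=D_j\Delta_{j-1}$. The increments sum to $h(N)-h(0)=1$, so $\Delta_j=w_j/\sum_r w_r$. Now take expectations in
\[
 h(I_K)=\sum_{j=0}^{N-1}\Delta_j\ind\{I_K>j\}=\sum_{j=0}^{N-1}\Delta_j\ind\{T_j>K\}.\qedhere
\]
\end{proof}

\section{The critical window}
Suppose that, for some $b\in(0,1)$, the response $g$ is differentiable at $b$ and
\begin{equation}
 g(b)=b,\qquad \lambda=g'(b)-1>0,\qquad (x-b)\,[g(x)-x]\ge0\quad(0<x<1).
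 \label{eq:assumptions}
\end{equation}
These conditions are weaker than those of~\citep{gupta2026}, which also require $g\in C^3([0,1])$ and a strict final inequality for $x\ne b$.

The only probabilistic limit theorem we need is Lyapunov's~\citep[Theorem~27.3]{billingsley1995}. For a finite sum $T=\sum_r\xi_r$ of independent variables with finite third moments and $\Var T>0$, write
\begin{equation}
 \rho(T)=(\Var T)^{-3/2}\sum_r\E|\xi_r-\E\xi_r|^3.
 \label{eq:lyapunov}
\end{equation}
Along any sequence of such sums with $\rho(T)\to0$, the distribution function of $(T-\E T)/\sqrt{\Var T}$ converges to $\Phi$. The convergence is uniform because $\Phi$ is continuous.

\begin{theorem}[Gupta's critical-window law]
\label{thm:window}
Assume~\eqref{eq:assumptions}. Let $b<x_0\le1$ and $i_0=\lfloor Nx_0\rfloor$, and write
\[
 \tau=\log(x_0/b),\qquad \vp=b(1-b/x_0)-b^2\tau,\qquad \vd=\frac{b(1-b)}{\lambda}.
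\]
If $s\in\mathbb R$ is fixed and $K_N=K_N(s)=\lfloor N\tau+s\sqrt N\rfloor$, then, as $N\to\infty$,
\begin{equation}
 R_N(K_N;i_0)\longrightarrow F(s):=\Phi\left(-\frac{bs}{\sqrt{\vp+\vd}}\right).
 \label{eq:window}
\end{equation}
Moreover, \eqref{eq:headline} holds for every fixed $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
Normalize the weights by $w_{\lfloor Nb\rfloor}=1$. For real $z$, let $j=\lfloor Nb+z\sqrt N\rfloor$. Put $W_N(z)=w_j$ and $P_N(z)=\Prob(T_j>K_N)$ if $0\le j<N$, and set both to zero otherwise. Each $j$ corresponds to a $z$-interval of length $N^{-1/2}$, so~\eqref{eq:mixture} reads
\begin{equation}
 R_N(K_N;i_0)=\frac{\int_{\mathbb R}W_N(z)P_N(z)\,dz}{\int_{\mathbb R}W_N(z)\,dz}.
 \label{eq:ratio}
\end{equation}

\emph{Waiting times.} Fix $z$, so that $j/N\to b<x_0$. By~\eqref{eq:geometric},
\begin{align}
 \E T_j&=\sum_{r=j+1}^{i_0}\frac Nr=N\log\frac{i_0}{j}+O(1)=N\tau-\frac{z\sqrt N}{b}+O(1),
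 \label{eq:mean}\\
 \frac{\Var T_j}{N}&=\frac1N\sum_{r=j+1}^{i_0}\frac{1-r/N}{(r/N)^2}
 \longrightarrow\int_b^{x_0}\frac{1-x}{x^2}\,dx=\frac{\vp}{b^2}>0.
 \label{eq:variance}
\end{align}
For large $N$ every success probability exceeds $b/2$. The third moments of the summands are therefore bounded, and $\rho(T_j)=O(N^{-1/2})$. Lyapunov's theorem gives
\begin{equation}
 P_N(z)\longrightarrow P(z):=\Phi\left(-\frac{bs+z}{\sqrt{\vp}}\right).
 \label{eq:P}
\end{equation}

\emph{Weights.} Put $f(x)=\log\frac{g(x)}{1-g(x)}-\log\frac{x}{1-x}$, so that $w_r/w_{r-1}=e^{-f(r/N)}$. By~\eqref{eq:assumptions}, $f\le0$ on $(0,b]$, $f\ge0$ on $[b,1)$, and $f'(b)=1/\vd$. Suppose $0\le j<N$, which forces $|z|\le\sqrt N$. Let $S(z)$ be the set of integers between $Nb$ and $Nb+z\sqrt N$, with the upper endpoint included and the lower one excluded. Then
\begin{equation}
 W_N(z)=\exp\Big(-\sum_{r\in S(z)}|f(r/N)|\Big),\qquad
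 \bigg|\sum_{r\in S(z)}\Big|\frac rN-b\Big|-\frac{z^2}{2}\bigg|\le\frac{|z|}{\sqrt N}\le1.
 \label{eq:sums}
\end{equation}
For the second estimate, the number of $r\in S(z)$ with $|r-Nb|>t$ is within one of $|z|\sqrt N-t$; integrate over $0\le t\le|z|\sqrt N$ and divide by $N$. Since $|f(x)|\sim|x-b|/\vd$ as $x\to b$, it follows that, for fixed $z$,
\begin{equation}
 W_N(z)\longrightarrow W(z):=e^{-z^2/(2\vd)}.
 \label{eq:W}
\end{equation}
Next choose $0<\eta<\min(b,1-b)$ with $|f(x)|\ge|x-b|/(2\vd)$ whenever $|x-b|\le\eta$. Keep only the terms of the exponent in~\eqref{eq:sums} with $r\in S(\eta z)$. They all have $|r/N-b|\le\eta$, so for every $N$ and $z$,
\begin{equation}
 W_N(z)\le\exp\left(-\frac{\eta^2z^2/2-1}{2\vd}\right).
 \label{eq:domination}
\end{equation}

\emph{Passage to the limit.} By~\eqref{eq:domination} and $0\le P_N\le1$, dominated convergence applies to both integrals in~\eqref{eq:ratio}. With $Z,Z'$ independent and standard normal,
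\[
 R_N(K_N;i_0)\longrightarrow\frac{\int WP}{\int W}
 =\E P(\sqrt{\vd}\,Z)=\Prob\big(\sqrt{\vd}\,Z+\sqrt{\vp}\,Z'\le-bs\big)=F(s).
\]
Finally, $F$ is strictly decreasing and equals $\delta$ at $s_\delta=\sqrt{\vp+\vd}\,\Phi^{-1}(1-\delta)/b$. If $s_-<s_\delta<s_+$, monotonicity of the risk gives $K_N(s_-)<K_\delta\le K_N(s_+)$ for all large $N$. Letting $s_\pm\to s_\delta$ proves~\eqref{eq:headline}.
\end{proof}

\begin{remark}[The budget is a quantile]
Draw $J$ independently of the checks, with probabilities proportional to $w_j$. Equation~\eqref{eq:mixture} says that $R_N(K;i_0)=\Prob(T_J>K)$. Thus $K_\delta$ is a quantile of the single variable $T_J$, and Theorem~\ref{thm:window} is its central limit theorem. The term $-b^2\tau$ in $\vp$ comes from the $-p^{-1}$ in the geometric variance $p^{-2}-p^{-1}$.
\end{remark}

\subsection{Which steps are removed}
Table~\ref{tab:steps} compares the two proofs. In the original, the conditional variance of the pulse is random and must be shown to converge. In~\eqref{eq:variance} the variance is a deterministic Riemann sum. The single bound~\eqref{eq:domination} then serves both to normalize the weights and to join the two stages.

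\begin{table}[ht]
\centering\small
\caption{Steps in Appendix~A of~\citep{gupta2026} and their replacements.}
\label{tab:steps}
\begin{tabular}{l>{\raggedright\arraybackslash}p{.42\textwidth}>{\raggedright\arraybackslash}p{.32\textwidth}}\toprule
Step & Original proof & Present proof\\\midrule
Pulse trajectory & Fluid limit from a maximal inequality, an Euler error bound, and Gronwall's inequality & Not needed\\\addlinespace
Pulse fluctuations & Weighted martingale array, convergence of its conditional variance, martingale central limit theorem & Mean and variance of an independent sum, Lyapunov's theorem\\\addlinespace
Scale weights & Locally uniform expansion, separate bounds for near and far tails & Pointwise limit and one bound obtained by dropping terms\\\addlinespace
Composition & Tightness and local uniformity at a random state & Dominated convergence with the same bound\\\bottomrule
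\end{tabular}
\end{table}

\subsection{A bounded remainder}
The proof in~\citep{gupta2026} gives no rate of convergence. Independence of the holding times makes one available.

\begin{proposition}[Error in the two-term budget]
\label{prop:rate}
In the setting of Theorem~\ref{thm:window}, suppose also that $g(x)=b+(1+\lambda)(x-b)+O((x-b)^2)$ as $x\to b$, as is the case for $g\in C^2$. Then $R_N(K_N;i_0)=F(s)+O(N^{-1/2})$ uniformly for bounded $s$, and~\eqref{eq:headline} holds with remainder $O(1)$.
\end{proposition}

\begin{proof}[Proof outline]
Use the Berry--Esseen inequality in place of Lyapunov's theorem, and retain the errors in~\eqref{eq:P} and~\eqref{eq:W}. They are at most $N^{-1/2}$ times a polynomial in $|z|$, which is integrable against $W$. The full proof is in Appendix~\ref{app:rate}.
\end{proof}

This agrees with the exact budgets reported in~\citep[Table~1]{gupta2026} for $g(x)=3x^2-2x^3$, $x_0=7/8$, and $\delta=0.05$. At $N=16,64,256,1024,4096$, they exceed the two-term formula by $4.07$, $4.24$, $3.85$, $4.17$, and $4.25$ checks.

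\section{Limitations and open questions}
The argument relies on perfect checks and on the absence of ordinary updates during the pulse. If the count can rise during the pulse, the events $\{I_K>j\}$ and $\{T_j>K\}$ differ, and the derivation of~\eqref{eq:mixture} fails. Our constants depend on $g$, $x_0$, and $\delta$. We have not made them explicit or treated a risk target that shrinks with $N$.

\section{Conclusion}
Counting the checks needed to reach each level turns the risk of wrong consensus into an average over sums of independent variables. Two pointwise limits and one integrable bound then give the full critical-window law. Under the original smoothness assumption, the same representation locates the budget to within a bounded number of checks.

\appendix
\section{Proof of the bounded remainder}
\label{app:rate}
We use the Berry--Esseen inequality~\citep[Section~XVI.5, Theorem~2]{feller1971}: for a sum $T$ as in~\eqref{eq:lyapunov}, the distribution function of $(T-\E T)/\sqrt{\Var T}$ differs from $\Phi$ by at most $6\rho(T)$ everywhere. Let $s$ range over a bounded set and let $N$ be large. Implied constants below do not depend on $N$, $s$, or $z$.

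\subsection{Errors in the central range}
Suppose $|z|\le N^{1/6}$ and put $\varepsilon=(1+|z|^3)/\sqrt N\le2$. The extra hypothesis gives $|f(x)|=|x-b|\,[1/\vd+O(|x-b|)]$ near $b$. By~\eqref{eq:sums},
\[
 -\log W_N(z)=\Big[\frac1{\vd}+O\Big(\frac{|z|}{\sqrt N}\Big)\Big]\Big[\frac{z^2}{2}+O\Big(\frac{|z|}{\sqrt N}\Big)\Big]
 =\frac{z^2}{2\vd}+O(\varepsilon).
\]
Hence $W_N(z)=W(z)[1+O(\varepsilon)]$.

In this range $j/N\to b$ uniformly. Expanding the logarithm in~\eqref{eq:mean}, and using that the integrand in~\eqref{eq:variance} is Lipschitz on $[b/2,1]$, we get
\[
 \E T_j=N\tau-\frac{z\sqrt N}{b}+O(1+z^2),\qquad
 \frac{\Var T_j}{N}=\frac{\vp}{b^2}+O\Big(\frac{1+|z|}{\sqrt N}\Big).
\]
Therefore $(K_N-\E T_j)/\sqrt{\Var T_j}=(bs+z)/\sqrt{\vp}+O(\varepsilon)$. Since $\rho(T_j)=O(N^{-1/2})$ and $\Phi$ is Lipschitz, the Berry--Esseen inequality yields $P_N(z)=P(z)+O(\varepsilon)$.

\subsection{Integration and inversion}
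The function $(1+|z|^3)W(z)$ is integrable. By~\eqref{eq:domination}, the range $|z|>N^{1/6}$ contributes $o(N^{-1/2})$ to the integrals in~\eqref{eq:ratio} and to their limits. Each integral is thus within $O(N^{-1/2})$ of its limit. As $\int W>0$, we obtain $R_N(K_N;i_0)=F(s)+O(N^{-1/2})$.

Now take $s_\pm=s_\delta\pm C/\sqrt N$. Then $F(s_\pm)=\delta\mp(C|F'(s_\delta)|+o(1))/\sqrt N$, with $F'(s_\delta)\ne0$. For a sufficiently large constant $C$ and all large $N$, the risk is above $\delta$ at $K_N(s_-)$ and below $\delta$ at $K_N(s_+)$. Monotonicity gives $|K_\delta-N\tau-s_\delta\sqrt N|\le C+1$, which proves Proposition~\ref{prop:rate}.\qed

\end{document}
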